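# Factor-by-Factor False Discovery Control and the Selection Boundary in Sparsity-Induced Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies multiple testing of zero loadings in an approximate factor model whose $k$th factor loads on $N_k\asymp N^{\alpha_k}$ of $N$ series, observed for $T\asymp N^\tau$ periods. The false discovery rate (FDR) theorem of Uematsu and Yamagata (2023) pools all $r$ factors. It requires serially independent errors, exactly orthonormal factors, and $\alpha_r>\max\{3\alpha_1/4,1-\tau\}$. We give a procedure that controls the false discovery proportion of each factor separately. It is valid for all positive exponents and all $\tau>0$, with serially and cross-sectionally dependent errors and unknown $r$. We also determine how small a loading can be selected. For $\tau/2\le\alpha_k<1$, the boundary is $\{2(1-\alpha_k)\log N/T\}^{1/2}$ long-run standard deviations, and the constant is sharp. For $\alpha_k<\tau/2$, the boundary has the larger order $1/N_k$. Consequently, FDR control with full power against loadings of order $(\log N/T)^{1/2}$ is possible if and only if $\alpha_k\ge\tau/2$.

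**Keywords.** Approximate factor models, Weak factors, Multiple testing, FDR and power, Minimax lower bound.

## 1 Introduction

An estimated factor is usually interpreted by listing the series that load on it. Uematsu and Yamagata (2023), henceforth UY, formulated this practice as a multiple testing problem in the approximate factor model of Chamberlain and Rothschild (1983). We ask for which factor strengths such a list can be made reliable, and how small the loadings on it can be.

### 1.1 Sparsity-induced weak factor models

Let $\mathbf x_t=\mathbf B\mathbf f_t+\mathbf e_t\in\mathbb R^N$ for $t=1,\dots,T$, where $T\asymp N^\tau$. In the *sparsity-induced weak factor* (sWF) model, the $k$th column of $\mathbf B$ has $N_k\asymp N^{\alpha_k}$ nonzero entries, with $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. The $k$th signal eigenvalue has the same order. A market factor and a small sectoral factor can thus appear in one panel.

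### 1.2 Existing results on the loadings

UY apply a threshold of the Benjamini and Hochberg (1995) type to the $Nr$ t-statistics of a debiased sparse orthogonal factor regression (SOFAR) estimator. Their Theorem 3 states FDR control when the errors are i.i.d. over time, the sample second moment matrix of the factors is exactly $\mathbf I_r$, and
$$\alpha_1+(1\vee\tau)/2<3\alpha_r/2+\tau/2,\qquad 3\alpha_1/2<\alpha_r+(\alpha_r\wedge\tau).\tag{1}$$
These inequalities force $\alpha_r>\max\{3\alpha_1/4,1-\tau\}$. Their Theorem 4 states full power against loadings of order $(\log N/T)^{1/2}$, and further excludes $\alpha_1=1$.

Later work has mainly concerned the principal component (PC) estimator. Bai and Ng (2023), Choi and Yuan (2024), Fan et al. (2024) and Jiang et al. (2026) derive row-wise expansions and limit laws for weak factors, all with $\alpha_r>1-\tau$. The inequality $\alpha_r>\tau/2$ is among the sufficient conditions for normality in several of these papers. Wei and Zhang (2024) recover the supports approximately when $\alpha_r>1/2$ and the nonzero loadings are bounded away from zero. Zhang et al. (2026) construct simultaneous confidence intervals under serial and cross-sectional dependence, for strong factors. To our knowledge, neither FDR control for arbitrary strengths nor a matching lower bound is available for this model.

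### 1.3 Toward factor-by-factor inference

Let $\mathcal S_k$ be the support of the $k$th column of $\mathbf B$, and let $\widehat{\mathcal S}_k$ be a selected set. Define
$$\mathrm{FDP}_k=\frac{|\widehat{\mathcal S}_k\setminus\mathcal S_k|}{|\widehat{\mathcal S}_k|\vee1},\qquad \mathrm{FDR}_k=\mathbb E\,\mathrm{FDP}_k,\qquad \mathrm{Power}_k=\frac{\mathbb E|\widehat{\mathcal S}_k\cap\mathcal S_k|}{N_k}.$$
The pooled false discovery proportion (FDP) of UY is a weighted average of the $\mathrm{FDP}_k$, so controlling each of them controls it. The converse fails. Under a common threshold, the discoveries for a strong factor can mask an almost entirely false list for a weaker one (Remark 1).

### 1.4 Contributions

Our main result, Theorem 2, gives $\max_k\mathrm{FDP}_k\le q+o_p(1)$ at any target level $q$ for a new procedure. It needs none of (1), serial independence, exact orthonormality, or knowledge of $r$. When $\tau/2<\alpha_k<1$, the level is attained exactly in the limit.

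Theorems 3 and 4 locate the selection boundary for every exponent. In the table, $\sigma$ is a long-run standard deviation, $g\to\infty$ arbitrarily slowly, and $\epsilon\in(0,1)$ and $K>0$ are arbitrary constants.

| Regime | Size of loadings that we select | Size at which every rule fails in some model |
|---|---|---|
| $\tau/2\le\alpha_k<1$ | $(1+\epsilon)\sigma\sqrt{2(1-\alpha_k)\log N/T}$ | $(1-\epsilon)\sigma\sqrt{2(1-\alpha_k)\log N/T}$ |
| $\alpha_k=1\ge\tau/2$ | order $g/\sqrt T$ | $K/\sqrt T$ |
| $\alpha_k<\tau/2$ | order $g/N_k$ | $K/N_k$ |

The last regime overlaps with (1). Remark 2 explains why the expansion underlying UY's theorems cannot hold throughout that overlap.

Several ingredients have precedents. Screening before PC estimation goes back to Johnstone and Lu (2009), and Deshpande and Montanari (2016) analyze covariance thresholding. Giglio et al. (2025) alternate screening, PC estimation and projection, guided by an observed target. Armstrong et al. (2022) use bias-aware inference with weak factors. Our FDR proof counts null exceedances, as do Liu (2013), Javanmard and Javadi (2019) and UY. The constant in the first row is known for the Gaussian sequence model (Arias-Castro and Chen, 2017; Abraham et al., 2024). Lower bounds from non-identifiability appear in Agarwal et al. (2012).

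### 1.5 Notational remarks and organization

Limits are taken as $N\to\infty$, and $L=\log N$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For $A\subset[N]=\{1,\dots,N\}$, $\mathbf M_A$ consists of the columns of $\mathbf M$ indexed by $A$, and $\mathbf M_i$ is column $i$. For a vector, the subscript $A$ selects entries.

The relation $a\lesssim b$, also written $a=O(b)$, means that the supremum of $|a|/b$ over all free indexes and sets is $O_p(1)$. "With high probability" (w.h.p.) means with probability tending to one. Finally, $G(t)=\mathbb P(|Z|\ge t)$ for $Z\sim N(0,1)$.

Section 2 defines the model, Section 3 gives the method, Section 4 states the theory, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Sparsity-Induced Weak Factor Models

Stacking the observations gives the $T\times N$ matrix
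$$\mathbf X=\mathbf F\mathbf B'+\mathbf E,\qquad \mathbf B'\mathbf B=\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r).$$
Here $\mathbf B=(b_{ik})=(\mathbf b_1,\dots,\mathbf b_r)$ is deterministic, and the factors have identity population covariance. The number $r\ge1$ is fixed and unknown. We have $T\asymp N^\tau$ and $N_k=|\mathcal S_k|\asymp N^{\alpha_k}$ for arbitrary fixed $\tau>0$ and $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. The supports may overlap in any way.

## 3 Inferential Methodology

### 3.1 Screened principal components

We extract one factor at a time, each from a subpanel in which it is nearly pervasive. Put $\mathbf Y=T^{-1/2}\mathbf X$ and $h=T^{-1/3}$.

**Procedure 1.** For $k=1,2,\dots$:

1. Compute $\mathbf R=(\mathbf I_T-\sum_{l<k}\widehat{\mathbf v}_l\widehat{\mathbf v}_l')\mathbf Y$ and the scores
$$\rho_i^2=\sum_{j=1}^N(\mathbf R_i'\mathbf R_j)^2\,1\{|\mathbf R_i'\mathbf R_j|>h\}.$$
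2. If $\max_i\rho_i^2\le L$, set $\hat r=k-1$ and stop. Otherwise let $A$ index the $N\wedge\lceil L\max_i\rho_i^2\rceil$ largest scores.
3. Let $\hat\lambda_k$ be the largest eigenvalue of $\mathbf R_A\mathbf R_A'$, with unit eigenvector $\widehat{\mathbf v}_k$. Set $\widehat{\mathbf b}_k=\mathbf Y'\widehat{\mathbf v}_k$.

The estimated factor is $\sqrt T\,\widehat{\mathbf v}_k$. All $N$ series, whether retained in $A$ or not, are regressed on it.

### 3.2 Bias-aware t-statistics

Let $(\hat e_{ti})=(\mathbf I_T-\sum_{l\le\hat r}\widehat{\mathbf v}_l\widehat{\mathbf v}_l')\mathbf X$. With $H=\lceil L^2\rceil$, the Newey and West (1987) estimator is
$$\hat\sigma_{ik}^2=\sum_{s,t=1}^T\Big(1-\frac{|t-s|}{H+1}\Big)_+\hat v_{tk}\hat e_{ti}\,\hat v_{sk}\hat e_{si}.$$
Choose any deterministic $g\to\infty$ with $g=o(L^{1/2})$, such as $g=\log\log N$, and define
$$\mathtt T_{ik}=\frac{\sqrt T\,\big(|\hat b_{ik}|-g/\hat\lambda_k\big)_+}{\hat\sigma_{ik}}.$$
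The subtracted term accounts for cross-sectional correlation. A series with a zero loading can be correlated with the estimated factor through the errors of the series used to estimate that factor.

### 3.3 Global inference for the loadings

**Procedure 2.** Fix $q\in(0,1)$. For each $k\le\hat r$, let $n_k(t)=|\{i:\mathtt T_{ik}\ge t\}|$.

1. Compute $\hat t_k=\inf\{t\ge g:\ NG(t)\le q\,(n_k(t)\vee1)\}$.
2. Select $\widehat{\mathcal S}_k=\{i:\mathtt T_{ik}\ge\hat t_k\}$.

By convention, $\widehat{\mathcal S}_k=\varnothing$ for $k>\hat r$, and $\mathcal S_k=\varnothing$ for $k>r$.

## 4 Theory

All constants in the following conditions are independent of $N$.

**Assumption 1** (Latent factors). We have $\mathbf F'\mathbf F/T=\mathbf I_r+O_p(T^{-1/2})$ and $\|\mathbf F\|_{\max}=O_p(L^{1/2})$. For each $k$ and each fixed $j\ge0$, the average $T^{-1}\sum_{t>j}f_{tk}f_{t-j,k}$ converges in probability to a constant $\psi_k(j)$.

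**Assumption 2** (Factor loadings). The entries of $\mathbf B$ are bounded, $\lambda_k\asymp N_k$, and $\lambda_{k+1}\le(1-\kappa)\lambda_k$ for $k<r$ and some $\kappa>0$.

**Assumption 3** (Idiosyncratic errors). The errors are $\mathbf e_t=\sum_{\ell\ge0}\boldsymbol\Phi_\ell\boldsymbol\zeta_{t-\ell}$. The $\zeta_{ti}$ are independent of each other and of $\mathbf F$, have mean zero and variance one, and are uniformly sub-Gaussian. Moreover, $\|\boldsymbol\Phi_\ell\|\le\phi_\ell$ with $\sum_\ell(1+\ell)\phi_\ell<\infty$. With $\gamma_i(j)=\mathbb E\,e_{ti}e_{t-j,i}$, the long-run variances
$$\sigma_{ik}^2=\sum_{j\in\mathbb Z}\psi_k(|j|)\gamma_i(j)$$
are bounded away from zero.

These conditions follow from the setting and Assumptions 1–3 of UY, together with bounded loadings, which their proofs use, and nondegenerate $\sigma_{ik}$. Their Assumptions 4 and 5 are not imposed.

### 4.1 Theory on the asymptotic linear representation

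**Theorem 1** (Linear representation). *Under Assumptions 1–3, $\mathbb P(\hat r=r)\to1$ and $\hat\lambda_k/\lambda_k\to_p1$. For each $k\le r$, with a suitable sign of $\widehat{\mathbf v}_k$,*
$$\sqrt T(\widehat{\mathbf b}_k-\mathbf b_k)=\mathbf E'\mathbf v_k+\mathbf m_k+\mathbf r_k.\tag{2}$$
*The unit vector $\mathbf v_k$ and the vector $\mathbf m_k$ are functions of $\mathbf F$, with*
$$\|\mathbf v_k-T^{-1/2}\mathbf F_k\|\lesssim T^{-1/2},\qquad\|\mathbf m_k\|_{\max}\lesssim1,\qquad\|\mathbf m_k\|^2\lesssim N_k.$$
*For some constant $\theta>0$, simultaneously for all $A\subset[N]$,*
$$\|\mathbf r_{k,A}\|\lesssim(T/N_k)^{1/2}+N^{-\theta}(N_k+|A|)^{1/2}.\tag{3}$$

Neither $\mathbf m_k$ nor $\mathbf r_k$ needs to vanish entrywise. The first is independent of $\mathbf E$ and changes the expected number of false discoveries by $o(N_k)$. By (3), the second matters in only $o_p(N_k)$ coordinates once $g/\hat\lambda_k$ has been subtracted. Both effects are negligible relative to the number of true discoveries.

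### 4.2 Theory on the global inference for the loadings

**Theorem 2** (FDR control). *Under Assumptions 1–3, for all $\tau>0$ and $1\ge\alpha_1\ge\dots\ge\alpha_r>0$, Procedure 2 satisfies*
$$\max_k\mathrm{FDP}_k\le q+o_p(1).$$
*Hence each $\mathrm{FDR}_k$ and the pooled FDR are at most $q+o(1)$. If $\tau/2<\alpha_k<1$, then $\mathrm{FDP}_k\to_pq$.*

No lower bound on the smallest nonzero loading is needed here. For the power, define
$$t_k=g\vee\sqrt{2(1-\alpha_k)L},\qquad \beta_{ik}=\frac{\sigma_{ik}t_k}{\sqrt T}+\frac g{\lambda_k}.$$

**Theorem 3** (Power guarantee). *Under Assumptions 1–3, for each $k\le r$ and fixed $\epsilon>0$,*
$$\big|\{i:|b_{ik}|\ge(1+\epsilon)\beta_{ik}\}\setminus\widehat{\mathcal S}_k\big|=o_p(N_k).$$
*In particular, $\mathrm{Power}_k\to1$ if all but $o(N_k)$ of the nonzero entries of $\mathbf b_k$ satisfy $|b_{ik}|\ge(1+\epsilon)\beta_{ik}$.*

The boundary for factor $k$ does not involve the strengths of the other factors.

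**Remark 1.** Separate thresholds are essential. Suppose one instead uses the smallest $t\ge g$ with $rNG(t)\le q\sum_ln_l(t)$, and that $\tau/2<\alpha_k<a<\alpha_1$. By (A.3) for the first factor, this threshold is w.h.p. at most the solution of $NG(t)=N^a$. By (A.2), factor $k$ then receives at least $(1-o_p(1))N^a$ false discoveries, so $\mathrm{FDP}_k\to_p1$.

### 4.3 Theory on the selection boundary

**Theorem 4** (Lower bound). *Fix $r$, $\tau$, the exponents, $k\le r$, $\epsilon\in(0,1)$ and $K>0$. Consider any one of the following cases:*

*(a) $\alpha_k<1$ and $a=(1-\epsilon)\{2(1-\alpha_k)L/T\}^{1/2}$;*

*(b) $a=KT^{-1/2}$;*

*(c) $a=K/N_k$.*

*There are finite families $\mathcal M_N$ of models that satisfy Assumptions 1–3 with common constants and have $\min_{i\in\mathcal S_k}|b_{ik}|\ge a$, such that, for all large $N$, every selection rule satisfies*
$$\frac1{|\mathcal M_N|}\sum_{\mathcal M_N}(\mathrm{Power}_k-\mathrm{FDR}_k)\le\epsilon.\tag{4}$$
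*In these models, $\mathbf f_t\sim N(\mathbf 0,\mathbf I_r)$ and $\mathbf e_t\sim N(\mathbf 0,\boldsymbol\Sigma_e)$ are i.i.d. over time. In (a) and (b), $\boldsymbol\Sigma_e=\mathbf I_N$, so $\sigma_{ik}=1$. In (c), $\boldsymbol\Sigma_e$ has eigenvalues in $[1,1+6K]$, bounded absolute row sums, and off-diagonal entries $O(1/N_k)$.*

Theorems 2–4 give the table in Section 1.4. They also determine when a signal condition of the order in UY's Assumption 6 is sufficient.

**Corollary 1.** *Fix $q\in(0,1)$ and $K\ge1$. Consider the sequences of models that satisfy Assumptions 1–3 and*
$$\min_{i\in\mathcal S_k}|b_{ik}|/\sigma_{ik}\ge K(2L/T)^{1/2}.$$
*A rule with $\mathrm{FDR}_k\le q+o(1)$ and $\mathrm{Power}_k\to1$ along every such sequence exists if and only if $\alpha_k\ge\tau/2$.*

**Remark 2.** Exact normalization does not remove obstruction (c) for rules that depend only on $\mathbf X'\mathbf X$. Let $r=1$. With i.i.d. Gaussian $\mathbf e_t$, the law of $\mathbf X'\mathbf X$ given $\mathbf F$ depends on $\mathbf F$ only through $\chi=\|\mathbf F\|/\sqrt T\to_p1$. It is also the law obtained from loadings $\chi\mathbf b_1$ and an i.i.d. Rademacher factor, for which $\mathbf F'\mathbf F/T=1$. If such a rule recovered $\mathcal S_1$ along all sequences of these normalized models, it would recover it in the family (c), contradicting (4).

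Thresholding the debiased SOFAR estimator at $L/\sqrt T$ is a rule of this kind. For $\tau=1$ and $\alpha_1<1/2$, condition (1) holds, and UY's Theorem 1 would imply exact recovery. That theorem therefore needs a further restriction. Its proof bounds $\mathbf E'(\widehat{\mathbf F}-\mathbf F)$ by an inequality for a fixed direction, although $\widehat{\mathbf F}$ depends on $\mathbf E$. Our proofs use no result of UY.

## 5 Conclusion

False discoveries can be controlled for each factor of an sWF model, whatever the exponents, under both serial and cross-sectional dependence. For $\alpha_k\ge\tau/2$, the selection boundary is the one for an observed factor. Below $\tau/2$, it is set by the impossibility of separating small loadings from weak error correlation.

The optimality is in the worst case: the sharp constant is attained at white noise, and a particular dependent error process may permit more efficient statistics. The tuning constants were chosen for the asymptotic theory, and we have not studied their finite-sample calibration.

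---

# Supplementary Material

## A Proofs of the Main Results

Put $\mathbf W=T^{-1/2}\mathbf E$. Lemma 1 gives $\mathbf Y=\sum_l\mathbf v_l\mathbf c_l'+\mathbf W$, with orthonormal $\mathbf v_l$ and mutually orthogonal $\mathbf c_l$ close to $\mathbf b_l$. Let
$$\eta=L^cT^{-1/2},\qquad\nu_l=N_l^{-1/2}+\eta,$$
where the constant $c\ge1$ may be increased finitely many times. We always have $h^2\le\eta=o(h)$.

Call a matrix $\mathbf D$ with $N$ columns *diffuse* if $\|\mathbf D_A\|\lesssim1+\eta|A|^{1/2}$ uniformly in $A\subset[N]$. A vector is diffuse if its transpose is. The property is preserved by finite sums and by left multiplication by a matrix of bounded norm. The following are diffuse:

- $\mathbf W$, by Lemma 2;
- any vector with entries $O(\eta)$;
- $\nu_l\mathbf c_l$, because $\|\mathbf c_{l,A}\|\lesssim(N_l\wedge|A|)^{1/2}$ by Lemma 1.

### A.1 Proof of Theorem 1

*Proof.* Lemma 3 gives the claims about $\hat r$ and $\hat\lambda_k$. Let $\boldsymbol\delta_k=\widehat{\mathbf v}_k-\mathbf v_k$. Then (2) holds with
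$$\mathbf m_k=\sqrt T(\mathbf c_k-\mathbf b_k),\qquad \mathbf r_k=\sqrt T\Big(\sum_l\mathbf c_l\,\mathbf v_l'\boldsymbol\delta_k+\mathbf W'\boldsymbol\delta_k\Big).$$
Lemma 1 gives the bounds on $\mathbf v_k$ and $\mathbf m_k$.

We claim that $|\mathbf v_l'\boldsymbol\delta_k|\lesssim\nu_k\nu_l+h^2$ for all $l$. For $l>k$, this follows from Lemma 3 and $N_k^{-1}\lesssim\nu_k\nu_l$. For $l=k$, use $\mathbf v_k'\boldsymbol\delta_k=-\|\boldsymbol\delta_k\|^2/2$. For $l<k$, the identity $\widehat{\mathbf v}_l'\widehat{\mathbf v}_k=0$ gives $\mathbf v_l'\boldsymbol\delta_k=-\mathbf v_k'\boldsymbol\delta_l-\boldsymbol\delta_l'\boldsymbol\delta_k$, and the first case applies.

Since $\nu_l\mathbf c_l$ and $\mathbf W$ are diffuse,
$$\|\mathbf r_{k,A}\|\lesssim\sqrt T\nu_k(1+\eta|A|^{1/2})+\sqrt Th^2|A|^{1/2}
=(T/N_k)^{1/2}+L^c+(L^c\nu_k+T^{-1/6})|A|^{1/2}.$$
This proves (3) for any $0<\theta<(\alpha_r/2)\wedge(\tau/6)$. □

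### A.2 Proof of Theorem 2

*Proof.* Fix $k\le r$ and write $\hat t=\hat t_k$. Define
$$\omega_i^2=\operatorname{Var}(\mathbf E_i'\mathbf v_k\mid\mathbf F),\qquad\xi_i=(\mathbf E_i'\mathbf v_k+m_{ik})/\omega_i.$$
Lemmas 2 and 4 give $\max_i|\xi_i|\lesssim L^{1/2}$ and $\max_i|\hat\sigma_{ik}/\omega_i-1|\lesssim L^{-2}$.

*Step 1: exceptional coordinates.* Put $w=\sqrt T/N_k$, $x=g^{1/2}w+L^{-1}$ and $\mathcal B=\{i:|r_{ik}|>x\}$. Applying (3) to $\mathcal B$ gives
$$x|\mathcal B|^{1/2}\lesssim(w+N^{-\theta})N_k^{1/2}+N^{-\theta}|\mathcal B|^{1/2}.$$
The last term can be absorbed on the left because $x\ge L^{-1}$. Hence
$$|\mathcal B|\lesssim N_k(g^{-1}+L^2N^{-2\theta})=o(N_k).\tag{A.1}$$

*Step 2: false discoveries.* We have $g\sqrt T/\hat\lambda_k\ge g^{1/2}w$ w.h.p. Thus, w.h.p., every $i\notin\mathcal S_k\cup\mathcal B$ satisfies
$$\mathtt T_{ik}\le(\omega_i|\xi_i|+L^{-1})/\hat\sigma_{ik}\le|\xi_i|+L^{-3/4}.$$
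If $\alpha_k>\tau/2$, then $gw$ decays polynomially, and these indexes also satisfy $\mathtt T_{ik}\ge|\xi_i|-L^{-3/4}$.

Let $n_k^0(t)=|\{i\notin\mathcal S_k:\mathtt T_{ik}\ge t\}|$. Uniformly on $[g,2L^{1/2}]$, we have $G(t\pm L^{-3/4})/G(t)\to1$. Lemma 5 and (A.1) therefore give, uniformly on this interval,
$$n_k^0(t)\le(1+o_p(1))NG(t)+o_p(N_k),\quad\text{with equality if }\tau/2<\alpha_k<1.\tag{A.2}$$

*Step 3: true discoveries.* At least $\lambda_k/(2\|\mathbf B\|_{\max}^2)$ indexes satisfy $b_{ik}^2\ge\lambda_k/(2N_k)$. For those outside $\mathcal B$, (2) gives $\hat b_{ik}-b_{ik}=o_p(1)$ uniformly, so $\mathtt T_{ik}$ has order $\sqrt T$. Thus, for a constant $c_0>0$,
$$n_k(2L^{1/2})\ge c_0N_k\quad\text{w.h.p.}\tag{A.3}$$

*Step 4: the threshold.* For large $N$, $NG(2L^{1/2})\le q$, so $\hat t\le2L^{1/2}$. Since $n_k$ is nonincreasing and $G$ is continuous, $NG(\hat t)\le q\,n_k(\hat t)$ w.h.p. If $\hat t>g$, letting $t\uparrow\hat t$ in the reverse inequality shows that equality holds. By (A.2) and (A.3),
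$$\mathrm{FDP}_k=n_k^0(\hat t)/n_k(\hat t)\le q+o_p(1).$$
Since $r$ is fixed, $\hat r=r$ w.h.p., and proportions are bounded, the claims about the maximum and the FDRs follow.

If $\alpha_k=1$, then $NG(g)=o(N_k)$, and (A.3) gives $\hat t=g$ w.h.p.

If $\alpha_k<1$, combine $NG(\hat t)\le q\{N_k+n_k^0(\hat t)\}$ with (A.2) and $q<1$ to obtain $NG(\hat t)\lesssim N_k$. Since $G(g)=N^{-o(1)}$, we have $\hat t>g$ w.h.p. Therefore $NG(\hat t)=q\,n_k(\hat t)\asymp N_k$. When also $\alpha_k>\tau/2$, the equality in (A.2) gives $\mathrm{FDP}_k\to_pq$.

Finally, since $\log G(t)\sim-t^2/2$, we have shown in all cases that
$$\hat t_k/t_k\to_p1.\tag{A.4}$$
□

### A.3 Proof of Theorem 3

*Proof.* Keep the preceding notation. Since $\mathbb E(\xi_i^2\mid\mathbf F)\lesssim1$, Markov's inequality shows that only $O_p(N_k/g)$ indexes in $\mathcal S_k$ have $|\xi_i|>g^{1/2}$. Discard these and the indexes in $\mathcal B$, which are $o_p(N_k)$ in total.

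W.h.p., every remaining $i$ with $|b_{ik}|\ge(1+\epsilon)\beta_{ik}$ satisfies
$$\hat\sigma_{ik}\mathtt T_{ik}\ge\Big\{(1+\epsilon)\sigma_{ik}t_k-\omega_ig^{1/2}-L^{-1}\Big\}+\Big\{\frac{(1+\epsilon)g\sqrt T}{\lambda_k}-\frac{g\sqrt T}{\hat\lambda_k}-g^{1/2}w\Big\}.$$
The second bracket is nonnegative w.h.p., because $\hat\lambda_k/\lambda_k\to_p1$ and $\lambda_k\asymp N_k$. The first is at least $(1+\epsilon/2)\sigma_{ik}t_k$, because $t_k\ge g$. By Lemma 4 and (A.4), all these indexes are selected w.h.p. □

### A.4 Proof of Theorem 4

*Proof. Step 1: the families.* Set $N_k=\lfloor\vartheta N^{\alpha_k}\rfloor$, where $\vartheta=1$ if $\alpha_k<1$. If $\alpha_k=1$, then $\vartheta$ is a small constant depending on $(\epsilon,K)$. Put
$$s_0=\lfloor\epsilon N_k/3\rfloor,\qquad s=N_k-s_0,\qquad M=\lfloor N/(4s)\rfloor.$$
Thus $M\to\infty$ if $\alpha_k<1$, and otherwise $M$ can be made larger than any given constant.

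Take a set $J_0$ of $s_0$ rows and $s$ further groups of $M$ rows, all disjoint. Let $\mathbf b_k$ equal $1$ on $J_0$, $a$ at one row of each group, and $0$ elsewhere. The $M^s$ choices index $\mathcal M_N$. Since $a\to0$, we have $\lambda_k\sim(\epsilon\vartheta/3)N^{\alpha_k}$.

Each other column is constant on its own fixed set of $\lfloor N^{\alpha_l}/(2r)\rfloor$ unused rows and zero elsewhere, with $\lambda_l=2^{k-l}(\epsilon\vartheta/3)N^{\alpha_l}$. Assumption 2 then holds.

In (a) and (b), set $\boldsymbol\Sigma_e=\mathbf I_N$. In (c), fix one choice $\mathbf b^\circ$ of $\mathbf b_k$ and set
$$\boldsymbol\Sigma_e=(1+3K)\mathbf I_N+\mathbf b^\circ\mathbf b^{\circ\prime}-\mathbf b_k\mathbf b_k'.$$
The perturbation has norm at most $2N_k^{1/2}\cdot a(2s)^{1/2}<3K$. Its $J_0\times J_0$ block vanishes, its other entries are $O(a)$, and it involves at most $2N_k$ rows and columns. This gives the stated properties of $\boldsymbol\Sigma_e$. Moreover, $\mathbf B\mathbf B'+\boldsymbol\Sigma_e$, and hence the law of $\mathbf X$, is the same throughout this family.

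*Step 2: posterior probabilities.* Put the uniform prior on $\mathcal M_N$. In (a) and (b), reveal $\mathbf F$ to the rule as well. For $i\notin J_0$, let $\pi_i$ be the posterior probability that $i\in\mathcal S_k$. Let $\pi_*$ be its value at the true row of a given group. We claim that, for large $N$,
$$p_N:=\mathbb P(\pi_*>\epsilon/3)\le\epsilon^2/10.\tag{A.5}$$

In (c), $\pi_*=1/M$, and the claim is immediate.

In (a) and (b), let $y_i=\mathbf F_k'\mathbf X_i/\|\mathbf F_k\|$ and $d=a\|\mathbf F_k\|$. Given $\mathbf F$ and the true row, the $y_i$ of a group are independent normal variables with variance one. Their mean is $d$ at the true row and zero elsewhere. Within the group, $\pi_i\propto e^{dy_i}$, so
$$\pi_*\le\exp\{d(y_*-\max_{j\ne*}y_j)\}.$$
Here $y_*-d$ is standard normal, and the maximum is $(1+o_p(1))(2\log M)^{1/2}$ as $M\to\infty$. In (a), $d=(1-\epsilon+o_p(1))(2\log M)^{1/2}$, so $\pi_*\to_p0$. In (b), $d\to_pK$, so (A.5) holds once $M$ is large enough.

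*Step 3: the risk.* Suppose a rule selects $n$ rows outside $J_0$, of which $n'$ lie in $\mathcal S_k$. The posterior mean of $n'$ is at most $\epsilon n/3+\Pi$, where
$$\Pi=\sum_i\pi_i1\{\pi_i>\epsilon/3\},\qquad\mathbb E\,\Pi=sp_N.$$
Since $\mathrm{FDP}_k\ge(n-n')/(n+s_0)$, averaging over the prior and the data gives
$$\mathbb E\,\mathrm{FDP}_k\ge\mathbb E\frac n{n+s_0}-\frac\epsilon3-\frac{sp_N}{s_0}\ge\mathbb E\frac n{n+s_0}-\frac{2\epsilon}3.$$
The last step uses (A.5) and $s/s_0\to3/\epsilon-1$. Finally,
$$\frac n{n+s_0}\ge\frac{n'}{n'+s_0}\ge\frac{n'}{N_k}\ge\frac{|\widehat{\mathcal S}_k\cap\mathcal S_k|}{N_k}-\frac\epsilon3.$$
This proves (4). □

### A.5 Proof of Corollary 1

*Proof.* If $\alpha_k\ge\tau/2$, then $\beta_{ik}/\sigma_{ik}=\{(1-\alpha_k)^{1/2}+o(1)\}(2L/T)^{1/2}$ uniformly in $i$. Theorems 2 and 3 apply.

If $\alpha_k<\tau/2$, the models of Theorem 4(c) satisfy the signal condition for large $N$. Take $\epsilon<1-q$. For any rule, (4) provides a sequence of these models with $\mathrm{Power}_k\le\mathrm{FDR}_k+\epsilon$. □

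## B Lemmas and their Proofs

Besides standard matrix perturbation bounds, we use two published results. Let $\boldsymbol\zeta$ have independent, centered, unit-variance, uniformly sub-Gaussian entries. The constants $c_1,c_2>0$ below depend only on the sub-Gaussian bound.

**(HW)** (Rudelson and Vershynin, 2013, Theorems 1.1 and 2.1.) For deterministic $\mathbf M$ and $x>0$,
$$\mathbb P(|\boldsymbol\zeta'\mathbf M\boldsymbol\zeta-\operatorname{tr}\mathbf M|>x)\le2\exp\{-c_1\min(x^2/\|\mathbf M\|_{\rm F}^2,\,x/\|\mathbf M\|)\},$$
$$\mathbb P(\|\mathbf M\boldsymbol\zeta\|>\|\mathbf M\|_{\rm F}+x)\le2\exp(-c_1x^2/\|\mathbf M\|^2).$$

**(Z)** (Zaitsev, 1987, a special case of Theorem 1.1.) Let $\mathbf s=\sum_j\mathbf a_j\zeta_j$, where $\mathbf a_j\in\mathbb R^2$ and $\|\mathbf a_j\|\le a$. Let $\mathbf s^\circ$ be centered Gaussian with the same covariance. For every Borel set $\mathcal H$ and $\delta>0$, with $\mathcal H^\delta$ the $\delta$-neighborhood of $\mathcal H$,
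$$\mathbb P(\mathbf s\in\mathcal H)\le\mathbb P(\mathbf s^\circ\in\mathcal H^\delta)+c_2e^{-c_1\delta/a}.$$
The same holds with $\mathbf s$ and $\mathbf s^\circ$ interchanged.

Both results extend to square-summable infinite arrays by truncation, after adjusting the constants.

**Lemma 1.** *W.h.p., $T^{-1/2}\mathbf F\mathbf B'=\mathbf V\mathbf C'$, where $\mathbf V=(\mathbf v_1,\dots,\mathbf v_r)$ and $\mathbf C=(\mathbf c_1,\dots,\mathbf c_r)$ are functions of $\mathbf F$. They satisfy $\mathbf V'\mathbf V=\mathbf I_r$ and $\mathbf C'\mathbf C=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_r)$, with $\tilde\lambda_k/\lambda_k\to_p1$. Moreover,*
$$\|\mathbf V-T^{-1/2}\mathbf F\|+\|\mathbf C-\mathbf B\|_{\max}\lesssim T^{-1/2},\qquad\|\mathbf c_k-\mathbf b_k\|\lesssim(N_k/T)^{1/2},\qquad\|\mathbf V\|_{\max}\lesssim(L/T)^{1/2}.$$

*Proof.* Let $\mathbf S=\mathbf F'\mathbf F/T$. Take a spectral decomposition $\mathbf S^{1/2}\boldsymbol\Lambda\mathbf S^{1/2}=\mathbf O\widetilde{\boldsymbol\Lambda}\mathbf O'$ with decreasing eigenvalues. Set
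$$\mathbf Q=\mathbf S^{1/2}\mathbf O,\qquad\mathbf C=\mathbf B\mathbf Q,\qquad\mathbf V=T^{-1/2}\mathbf F(\mathbf Q')^{-1}.$$
The algebraic claims follow directly. By the min–max principle, $\tilde\lambda_k/\lambda_k$ lies between the extreme eigenvalues of $\mathbf S$.

Since $\boldsymbol\Lambda\mathbf Q=\mathbf S^{-1}\mathbf Q\widetilde{\boldsymbol\Lambda}$,
$$(\lambda_l-\tilde\lambda_k)Q_{lk}=\tilde\lambda_k\{(\mathbf S^{-1}-\mathbf I)\mathbf Q\}_{lk}.$$
The gap condition gives $|Q_{lk}|\lesssim T^{-1/2}\lambda_k/(\lambda_k\vee\lambda_l)$ for $l\ne k$. The columns of $\mathbf Q$ have norm $1+O(T^{-1/2})$, so the signs in $\mathbf O$ can be chosen to make $|Q_{kk}-1|\lesssim T^{-1/2}$. The bounds now follow from Assumptions 1 and 2 and the inequality $\lambda_l^{1/2}\lambda_k/(\lambda_k\vee\lambda_l)\le\lambda_k^{1/2}$. □

**Lemma 2.** *Uniformly in $A\subset[N]$, $\|\mathbf W_A\|\lesssim1+(|A|L/T)^{1/2}$. Also,*
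$$\|\mathbf W\|_{\max}+\|\mathbf W'\mathbf V\|_{\max}\lesssim(L/T)^{1/2},\qquad\|\mathbf V'\mathbf W\mathbf b_l\|\lesssim(N_l/T)^{1/2},\qquad\|\operatorname{Cov}(\mathbf E'\mathbf v_k\mid\mathbf F)\|\lesssim1.$$

*Proof.* The linear map from $(\zeta_{ti})$ to $\operatorname{vec}\mathbf E$ has operator norm at most $\phi=\sum_\ell\phi_\ell$. Hence, for fixed unit vectors $\mathbf v$ and $\mathbf u$, the variable $\mathbf v'\mathbf E\mathbf u$ has variance at most $\phi^2$ and bounded sub-Gaussian norm. Conditioning on $\mathbf F$ and taking union bounds proves the displayed claims.

For a fixed unit vector $\mathbf u$, the map to $\mathbf E\mathbf u\in\mathbb R^T$ has norm at most $\phi$ and Frobenius norm at most $\phi\sqrt T$. The unit sphere of $\mathbb R^A$ has a $1/2$-net of at most $5^{|A|}$ points, and $\|\mathbf E_A\|$ is at most twice the maximum of $\|\mathbf E\mathbf u\|$ over this net. Apply (HW) with $x=K(|A|L)^{1/2}$. The total failure probability over all sets is at most
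$$\sum_{m\ge1}2(5N)^m\exp(-c_1K^2mL/\phi^2),$$
which tends to zero for a large constant $K$. □

**Lemma 3.** *We have $\hat r=r$ w.h.p. For $k\le r$, $\hat\lambda_k/\lambda_k\to_p1$ and, with suitable signs,*
$$\|\widehat{\mathbf v}_k-\mathbf v_k\|\lesssim\nu_k,\qquad\max_{l>k}|\mathbf v_l'\widehat{\mathbf v}_k|\lesssim N_k^{-1}+h^2,\qquad\|\widehat{\mathbf v}_k\|_{\max}\lesssim\eta.$$

*Proof.* We argue by induction. Suppose the claims hold before stage $k\le r+1$. The vectors already extracted are orthonormal, since each lies in the range of the residual matrix of its stage. Let $\mathbf P$ be the projection onto their span. Then $\mathbf P=\mathbf 0$ if $k=1$, and in general the induction hypothesis gives
$$\|(\mathbf I-\mathbf P)\mathbf v_l\|\lesssim\nu_l\quad(l<k),\qquad\|\mathbf P\mathbf v_l\|\lesssim N_k^{-1}+h^2\lesssim\nu_l\quad(k\le l\le r).\tag{B.1}$$
Consequently, $\mathbf R=\sum_{l\ge k}\mathbf v_l\mathbf c_l'+\mathbf D$, where
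$$\mathbf D=(\mathbf I-\mathbf P)\mathbf W+\sum_{l<k}(\mathbf I-\mathbf P)\mathbf v_l\mathbf c_l'-\sum_{l\ge k}\mathbf P\mathbf v_l\mathbf c_l'$$
is diffuse. We also have $\|\mathbf R_i\|\le\|\mathbf Y_i\|\lesssim1$ and
$$\mathbf v_j'\mathbf D=\mathbf v_j'\mathbf W-(\mathbf P\mathbf v_j)'\mathbf Y\qquad(k\le j\le r).\tag{B.2}$$

*Step 1: the scores.* By (B.1), (B.2) and Lemmas 1 and 2, $|\mathbf v_l'\mathbf R_i-b_{il}|\lesssim\nu_l$ for $l\ge k$. Write $\mathbf R'\mathbf R_i=\boldsymbol\mu_i+\mathbf u_i$, where $\boldsymbol\mu_i=\sum_{l\ge k}b_{il}\mathbf b_l$. Then
$$\mathbf u_i=\sum_{l\ge k}\{b_{il}(\mathbf c_l-\mathbf b_l)+(\mathbf v_l'\mathbf R_i-b_{il})\mathbf c_l\}+\mathbf D'\mathbf R_i$$
is diffuse, uniformly in $i$. For $J=\{j:|u_{ij}|>h\}$,
$$h|J|^{1/2}\le\|\mathbf u_{i,J}\|\lesssim1+\eta|J|^{1/2}.$$
Since $\eta=o(h)$, it follows that $\|\mathbf u_{i,J}\|\lesssim1$.

Let $\mathcal S_+=\bigcup_{l\ge k}\mathcal S_l$. Outside $\mathcal S_+$, the thresholded $j$th entry of $\mathbf R'\mathbf R_i$ equals $u_{ij}1\{j\in J\}$. On $\mathcal S_+$, it differs from $\mu_{ij}$ by at most $h+|u_{ij}|$. Hence
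$$\big|\rho_i-\|\boldsymbol\mu_i\|\big|\lesssim1+h|\mathcal S_+|^{1/2},\qquad\|\boldsymbol\mu_i\|^2=\sum_{l\ge k}\lambda_lb_{il}^2.\tag{B.3}$$
If $k=r+1$, then $\max_i\rho_i\lesssim1$, and the procedure stops w.h.p.

From now on let $k\le r$, and put $\Delta=1+h^2N_k=o(N_k)$.

*Step 2: the retained set.* The loadings are bounded and $\max_ib_{ik}^2\ge\lambda_k/N_k$. Thus (B.3) gives $\max_i\rho_i^2\asymp N_k$. The procedure therefore continues w.h.p., with $|A|\lesssim LN_k$.

If $A\ne[N]$, then $|A|>|\mathcal S_+|$, so $A$ contains an index with $\boldsymbol\mu_i=\mathbf 0$. That index has $\rho_i\lesssim\Delta^{1/2}$, and every index outside $A$ has a score no larger. By (B.3), $\lambda_lb_{il}^2\lesssim\Delta$ for $i\notin A$ and $l\ge k$. Summing over $i\in\mathcal S_l\setminus A$ and using Lemma 1 gives
$$\|\mathbf b_{l,A^c}\|^2+\|\mathbf c_{l,A^c}\|^2\lesssim\Delta.$$
This bound is trivial if $A=[N]$. After enlarging $c$ in $\eta$, we obtain, for $j,l\ge k$,
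$$\mathbf c_{j,A}'\mathbf c_{l,A}=\tilde\lambda_l1\{j=l\}+O(\Delta),\qquad\|\mathbf D_A\|\lesssim N_k^{1/2}\nu_k\lesssim\Delta^{1/2}.\tag{B.4}$$

*Step 3: the leading eigenvector.* By (B.4),
$$\Big\|\mathbf R_A\mathbf R_A'-\sum_{l\ge k}\tilde\lambda_l\mathbf v_l\mathbf v_l'\Big\|\lesssim\Delta+N_k\nu_k\lesssim N_k\nu_k.$$
The leading eigengap of the second matrix has order $N_k$. The Weyl and Davis–Kahan inequalities give $\hat\lambda_k/\lambda_k\to_p1$ and $\|\widehat{\mathbf v}_k-\mathbf v_k\|\lesssim\nu_k$.

Next, $\widehat{\mathbf v}_k=\mathbf R_A\mathbf w$ for a vector with $\|\mathbf w\|=\hat\lambda_k^{-1/2}$, so $\|\mathbf w\|_1\lesssim L^{1/2}$. Also,
$$\|\mathbf R\|_{\max}\le\|\mathbf Y\|_{\max}+\sum_{l<k}\|\widehat{\mathbf v}_l\|_{\max}\max_i\|\mathbf Y_i\|\lesssim\eta.$$
Enlarging $c$ again gives $\|\widehat{\mathbf v}_k\|_{\max}\lesssim\eta$.

*Step 4: the angles.* For $j,l\ge k$, identity (B.2) gives
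$$\mathbf v_j'\mathbf D_A\mathbf c_{l,A}=\mathbf v_j'\mathbf W\mathbf b_l-\mathbf v_j'\mathbf W_{A^c}\mathbf b_{l,A^c}+\mathbf v_j'\mathbf W_A(\mathbf c_l-\mathbf b_l)_A-(\mathbf P\mathbf v_j)'\mathbf Y_A\mathbf c_{l,A}.$$
By Lemma 2, the first term is $O((N_l/T)^{1/2})$. Using $\|\mathbf W'\mathbf V\|_{\max}\lesssim\eta$, the second is $O(\eta(N_l\Delta)^{1/2})$ and the third is $O(\eta|A|T^{-1/2})$. Each is $O(\Delta)$. For the fourth, $\|\mathbf P\mathbf v_j\|\lesssim\Delta/N_k$ by (B.1), and
$$\|\mathbf Y_A\mathbf c_{l,A}\|\lesssim\|\mathbf c_{l,A}\|_1\lesssim N_l+|A|T^{-1/2}\lesssim N_k.$$
Thus
$$|\mathbf v_j'\mathbf D_A\mathbf c_{l,A}|\lesssim\Delta.\tag{B.5}$$
These bounds do not require $A$ to be independent of the data.

For $l>k$, expanding the product and using (B.4) and (B.5) gives
$$\|\mathbf R_A\mathbf R_A'\mathbf v_l-\tilde\lambda_l\mathbf v_l-\mathbf D_A\mathbf c_{l,A}\|\lesssim\Delta.$$
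Moreover,
$$|\widehat{\mathbf v}_k'\mathbf D_A\mathbf c_{l,A}|\lesssim|\mathbf v_k'\mathbf D_A\mathbf c_{l,A}|+\nu_k\|\mathbf D_A\|N_k^{1/2}\lesssim\Delta.$$
Taking the inner product with $\widehat{\mathbf v}_k$ yields $|(\hat\lambda_k-\tilde\lambda_l)\mathbf v_l'\widehat{\mathbf v}_k|\lesssim\Delta$. Since $\hat\lambda_k-\tilde\lambda_l\asymp N_k$, the induction is complete. □

**Lemma 4.** *With $\omega_i$ as in Section A.2, $\max_i|\omega_i-\sigma_{ik}|\to_p0$ and $\max_i|\hat\sigma_{ik}-\omega_i|\lesssim L^{-2}$.*

*Proof.* We have $|\gamma_i(j)|\le\bar\gamma(j):=\sum_\ell\phi_\ell\phi_{\ell+|j|}$, and $\sum_j(1+|j|)\bar\gamma(j)<\infty$. Furthermore,
$$\omega_i^2=\sum_j\gamma_i(j)\sum_{t>|j|}v_{tk}v_{t-|j|,k}.$$
Each inner sum is at most one in absolute value. It converges in probability to $\psi_k(|j|)$ by Lemma 1 and Assumption 1. Domination by $\bar\gamma$ proves the first claim.

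Let $\boldsymbol\Omega$ be the $T\times T$ matrix of Bartlett weights. It is positive semidefinite, with norm at most $H+1$. Writing $\circ$ for the entrywise product, we have $\hat\sigma_{ik}=\|\boldsymbol\Omega^{1/2}(\widehat{\mathbf v}_k\circ\widehat{\mathbf E}_i)\|$. Define $\tilde\sigma_i=\|\boldsymbol\Omega^{1/2}(\mathbf v_k\circ\mathbf E_i)\|$.

With $\widehat{\mathbf P}=\sum_{l\le r}\widehat{\mathbf v}_l\widehat{\mathbf v}_l'$, Lemmas 1–3 give
$$T^{-1/2}\|\widehat{\mathbf E}_i-\mathbf E_i\|\lesssim\|(\mathbf I-\widehat{\mathbf P})\mathbf V\|+\|\widehat{\mathbf P}\mathbf W_i\|\lesssim\nu_r.$$
Hence
$$|\hat\sigma_{ik}-\tilde\sigma_i|\lesssim H^{1/2}\big(\|\widehat{\mathbf v}_k\|_{\max}\sqrt T\nu_r+\nu_k\|\mathbf E\|_{\max}\big),$$
which decays polynomially in $N$.

Given $\mathbf F$, the variable $\tilde\sigma_i^2$ is a quadratic form in $(\zeta_{ti})$. Its matrix has Frobenius norm at most $\phi^2(H+1)\|\mathbf v_k\|_{\max}\lesssim\eta$. By (HW) and a union bound, $\tilde\sigma_i^2$ is within $O(L\eta)$ of its conditional mean, uniformly in $i$. That mean differs from $\omega_i^2$ by at most $\sum_j|j|\bar\gamma(j)/(H+1)\lesssim L^{-2}$. Since $\min_i\omega_i$ is bounded away from zero w.h.p., the second claim follows. □

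**Lemma 5.** *With $\xi_i$ as in Section A.2, let $U(t)=|\{i\notin\mathcal S_k:|\xi_i|\ge t\}|$. Then*
$$\sup_{g/2\le t\le3\sqrt L}\frac{|U(t)-(N-N_k)G(t)|}{NG(t)+N_k}\to_p0.$$

*Proof.* Condition on $\mathbf F$. Outside an event of arbitrarily small probability, the bounds of Lemma 1 and the lower bound on $\omega_i$ hold with fixed constants. The means $d_i=m_{ik}/\omega_i$ then satisfy $\max_i|d_i|\le K$ and $\sum_id_i^2\le KN_k$ for a constant $K$. By Lemma 2, the correlation matrix $\boldsymbol\Xi$ of $(\xi_i)_{i\notin\mathcal S_k}$ has bounded norm.

Let $(\xi_i^\circ)$ be Gaussian with the same mean and covariance. Let $U^\circ(t)$ be its exceedance count, and put $p(t)=\mathbb EU^\circ(t)$.

*Step 1: the Gaussian mean.* The function $d\mapsto\mathbb P(|Z+d|\ge t)$ is even. Its second derivative tends to zero uniformly over $|d|\le K$ and $t\ge g/2$. Taylor's formula therefore gives, uniformly in such $t$,
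$$p(t)=(N-N_k)G(t)+o(N_k).\tag{B.6}$$
The normal hazard rate at $x$ is at most $1+|x|$. It follows that
$$p(t\pm\delta)=p(t)\{1+O(\delta L^{1/2})\}\qquad(g/2\le t\le3\sqrt L,\ \ 0\le\delta\le L^{-1}).\tag{B.7}$$

*Step 2: the Gaussian variance.* Expand each function $z\mapsto1\{|z+d_i|\ge t\}$ in orthonormal Hermite polynomials. Let $\mathbf a_n$ collect the coefficients of degree $n$. Schur's inequality for entrywise products gives $\|\boldsymbol\Xi^{\circ n}\|\le\|\boldsymbol\Xi\|$ for $n\ge1$. By Mehler's formula,
$$\operatorname{Var}U^\circ(t)=\sum_{n\ge1}\mathbf a_n'\boldsymbol\Xi^{\circ n}\mathbf a_n\le\|\boldsymbol\Xi\|\sum_{n\ge1}\|\mathbf a_n\|^2\le\|\boldsymbol\Xi\|\,p(t).$$

*Step 3: comparison.* The coefficient of $\zeta_{uj}$ in $\mathbf E_i'\mathbf v_k$ is $\sum_\ell v_{u+\ell,k}(\boldsymbol\Phi_\ell)_{ij}$, where $v_{tk}=0$ outside $1\le t\le T$. It is at most $\phi\|\mathbf v_k\|_{\max}\lesssim(L/T)^{1/2}$ in absolute value.

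Apply (Z) to each pair $(\xi_i-d_i,\xi_j-d_j)$ with $\delta=L^{-3}$. The error is smaller than any power of $1/N$. Summing over pairs and over single indexes gives
$$\mathbb EU(t)^2\le\mathbb EU^\circ(t-\delta)^2+N^{-2},\qquad\mathbb EU(t)\ge p(t+\delta)-N^{-2}.$$
Together with Step 2 and (B.7), these bounds yield
$$\mathbb E\{U(t)-p(t)\}^2\lesssim L^{-5/2}p(t)^2+p(t)+1\lesssim L^{-5/2}\{p(t)+N_k\}^2.$$

*Step 4: uniformity.* Cover $[g/2,3\sqrt L]$ by a grid of $O(L^{3/2})$ points with mesh at most $L^{-1}$. For fixed $\epsilon>0$, Chebyshev's inequality shows that $|U-p|\le\epsilon(p+N_k)$ at every grid point, except with probability $O(\epsilon^{-2}L^{-1})$. Between grid points, $U$ is monotone, and $p$ changes by a factor $1+O(L^{-1/2})$ by (B.7). Thus $\sup_t|U(t)-p(t)|/\{p(t)+N_k\}\to_p0$, and (B.6) completes the proof. □
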